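# A Converse Theorem for Cross-Validation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Turney proved that the expected squared cross-validation error of linear regression is exactly its training error plus its instability. This paper asks which other learners have this property. Under normal noise of one fixed level, no other penalized least squares learner has it, whatever the model class and the nonnegative penalty. The reason is a general fact: a real-valued statistic, or a gradient map, whose variance does not depend on the mean of a normal vector must be affine. Nonlinear learners can nevertheless come exponentially close to the identity, and the sharp rate is found for learners that act on each response separately.

## 1 Introduction

Suppose a learner is fitted to noisy responses, and the responses are then measured again at the same inputs. The training error compares the fit with the first responses. The cross-validation error compares it with the second. The instability compares it with the fit that the second responses would have produced. Turney (1994, Theorem 7) showed that, for linear regression, in expected squared length,

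$$\text{cross-validation error}=\text{training error}+\text{instability}.$$

We call this *Turney's identity*. He conjectured that it extends to instance-based learning, and he suggested estimating instability by simulation for methods such as neural networks. It is natural to ask how large the class of learners satisfying the identity is.

Section 2 restates the identity as a condition of constant variance. Section 3 solves that condition for real-valued statistics and for gradient maps. No smoothness or growth condition is assumed.

Section 4 gives the main application. A penalized least squares learner, convex or not, is either linear regression or violates the identity for almost every target. Section 5 treats arbitrary learners one prediction at a time, and settles Turney's conjecture on instance-based learning.

Section 6 gives three examples. Two show that the hypotheses are needed. The third is a discontinuous learner that satisfies the identity to within $2\times10^{-8}$ for every target. Section 7 proves that, in one dimension, the family containing this learner has the best possible rate. Section 8 discusses related work and Section 9 lists open problems.

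## 2 Cross-Validation Error

The $n$ inputs are fixed, so the unknown function is a vector $f\in\mathbb R^n$, the *target*. The training and testing responses are

$$y=f+\sigma z,\qquad y'=f+\sigma z'.$$

Unless stated otherwise, $z$ and $z'$ are independent standard normal vectors and $\sigma>0$ is fixed. A *learner* is a Borel map $m:\mathbb R^n\to\mathbb R^n$ from responses to fitted values. Maps that agree almost everywhere are identified. The three error vectors are

$$e_t=m(y)-y,\qquad e_c=m(y)-y',\qquad e_s=m(y')-m(y).$$

We call $E\|e_s\|^2$ the *instability*, and we define the *defect*

$$D(f)=E\|e_c\|^2-E\|e_t\|^2-E\|e_s\|^2. \tag{1}$$

Turney's identity is $D(f)=0$. Let $D_j$ be the contribution of the $j$-th coordinate to $D$. For any map $g$, write

$$V_g(f)=E\|g(y)-Eg(y)\|^2.$$

Thus the instability is $2V_m(f)$. An assumption about the value of $D$, $D_j$ or $V_g$ at a target includes the assumption that the second moments involved are finite there. "Positive measure" refers to Lebesgue measure.

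**Theorem 1:** Let $g(y)=2m(y)-y$. For any noise whose coordinates have variance $\sigma^2$,

$$D_j(f)=\tfrac12\big(\sigma^2-V_{g_j}(f)\big),\qquad D(f)=\tfrac12\big(n\sigma^2-V_g(f)\big). \tag{2}$$

*Proof:* Expanding the squares gives

$$D_j=2\operatorname{cov}(m_j(y),y_j)-2\operatorname{var}m_j(y). \tag{3}$$

Also $\operatorname{var}g_j=4\operatorname{var}m_j-4\operatorname{cov}(m_j,y_j)+\sigma^2$. $\square$

For an affine learner $m(y)=Sy+b$, equation (3) becomes

$$D_j=2\sigma^2\Big(S_{jj}-\sum_kS_{jk}^2\Big). \tag{4}$$

If a single learner must satisfy the identity at two noise levels, the question has a short answer.

**Theorem 2:** Suppose $D=0$ for all targets at noise level $\sigma_1$, and for one target $f$ at a level $\sigma_2>\sigma_1$. Then $m$ is affine.

*Proof:* Let $c_k$ be the squared norm of the degree $k$ part of the Hermite expansion of $g(f+\sigma_2z)$. By (2), $\sum_{k\ge1}c_k=n\sigma_2^2$. Put $\lambda=1-\sigma_1^2/\sigma_2^2$ and write $z=\sqrt\lambda\,\zeta+\sqrt{1-\lambda}\,\zeta'$, with $\zeta,\zeta'$ independent standard normal vectors. Given $\zeta$, the conditional variance is $n\sigma_1^2$. The conditional mean has variance $\sum_{k\ge1}\lambda^kc_k$. Therefore

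$$\sum_{k\ge1}\lambda^kc_k=n\sigma_2^2-n\sigma_1^2=\lambda\sum_{k\ge1}c_k.$$

Hence $c_k=0$ for $k\ge2$. $\square$

Learners are usually tuned to the noise level, and then Theorem 2 does not apply. From now on there is only one level.

## 3 Constant Variance

Say that $g:\mathbb R^n\to\mathbb R^n$ is a *gradient* if it is almost everywhere the gradient of a locally Lipschitz function.

**Theorem 3:** Let $g$ be either a real-valued Borel function on $\mathbb R^n$ or a gradient. Suppose $V_g$ agrees with a polynomial $q$ on a set of targets of positive measure. Then $g$ is a polynomial map of degree at most $1+\frac12\deg q$. In particular, if $q$ is constant, then $g$ is affine.

The idea can be seen on a wave $e^{i\xi\cdot x}$, with $\sigma=1$. Averaging over the noise and then squaring damps the squared wave by $e^{-\|\xi\|^2}$. Squaring and then averaging damps it by $e^{-2\|\xi\|^2}$. So the highest frequency of $g$ should leave a trace in $V_g$. A general $g$ has no highest frequency, and the proof finds a substitute at a maximum point in complex space.

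By scaling, take $\sigma=1$. Write points of $\mathbb C^n$ as $w=x+it$. Let $u\cdot v=\sum u_jv_j$, without conjugation, and let $\|\cdot\|$ be the Hermitian norm. Define the heat transform

$$Ph(w)=(2\pi)^{-n/2}\int_{\mathbb R^n}h(u)\,e^{-(w-u)\cdot(w-u)/2}\,du.$$

If $P\|h\|$ is finite on $\mathbb R^n$, then $Ph$ is entire, it determines $h$ by uniqueness of Laplace transforms, and

$$\|Ph(x+it)\|\le e^{\|t\|^2/2}\,(P\|h\|)(x). \tag{5}$$

Put $F=Pg$. The next three lemmas assume the hypotheses of Theorem 3.

**Lemma 1:** $F$ and $P(g\cdot g)$ are entire, and

$$F\cdot F=P(g\cdot g)-q\quad\text{on }\mathbb C^n, \tag{6}$$

$$\|\partial_jF\|^2\le q\quad\text{on }\mathbb R^n. \tag{7}$$

The functions $F$, $P(g\cdot g)$ and $P\|g\|$ have polynomial growth on $\mathbb R^n$. If $g$ is a gradient, then $F=\nabla\Psi$, where $\Psi(w)=\int_0^1F(\lambda w)\cdot w\,d\lambda$.

*Proof:* The set where $P(\|g\|^2)$ is finite is convex, by Hölder's inequality. It has positive measure, so its interior $\Omega$ is nonempty and contains almost all of it. Fix $f_0\in\Omega$. For $h\ge0$ and $v\in\mathbb R^n$,

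$$e^{\|v\|^2/2}Ph(f_0+v)=E\big(h(f_0+z)e^{v\cdot z}\big). \tag{8}$$

By the Cauchy–Schwarz inequality, $P\|g\|$ is finite everywhere, so $F$ is entire. Both sides of (6) are real-analytic on $\Omega$ and agree on a set of positive measure. Hence they agree on $\Omega$.

For $h=\|g\|^2$, it follows that (8) agrees near $v=0$ with an entire function. The even part of its Taylor series therefore converges for every $v$. By monotone convergence, its sum is $E(h(f_0+z)\cosh(v\cdot z))$. Thus $P(\|g\|^2)$ is finite everywhere, and (6) follows by analytic continuation.

Next, $\partial_jF(f)=E\big((g(f+z)-F(f))z_j\big)$, which gives (7). The growth statements follow from (7), (6) and $(P\|g\|)^2\le P(\|g\|^2)$.

If $g$ is a gradient, then $\int(g_k\partial_j\varphi-g_j\partial_k\varphi)=0$ for test functions $\varphi$. By a cutoff and dominated convergence, this also holds for a translated normal density. Hence $\partial_jF_k=\partial_kF_j$, and $F=\nabla\Psi$. $\square$

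In the real-valued case put $\Psi=F$. In both cases we may assume that $\Psi$ is not identically zero. For $a>0$ and $0<\epsilon\le1$, define

$$\rho(x)=\epsilon\sqrt{1+\|x\|^2},\qquad W(w)=e^{\rho(x)+a\|t\|^2/2},\qquad N(a,\epsilon)=\sup_{\mathbb C^n}\frac{|\Psi|}{W}.$$

Call $a$ *admissible* if $N(a,\epsilon)$ is finite for every $\epsilon$. Any number larger than an admissible number is admissible. By (5) and Lemma 1, $a=2$ is admissible.

For a complex vector, $F\cdot F$ can be small while $F$ is large. In the gradient case, this cancellation is limited at maximum points. Suppose $\beta$ is smooth and $|\Psi(w)|e^{-\rho(x)-\beta(t)}$ has a positive maximum at $w$. The Cauchy–Riemann equations give $F(w)=(\nabla\rho(x)-i\nabla\beta(t))\Psi(w)$. Taking the real part of $F\cdot F/\Psi^2$, we obtain

$$|F(w)\cdot F(w)|\ge\big(\|\nabla\beta(t)\|^2-\epsilon^2\big)|\Psi(w)|^2. \tag{9}$$

**Lemma 2:** Fix $a>0$. If $|F\cdot F|/W^2$ is bounded for every $\epsilon$, then $a$ is admissible.

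*Proof:* The real-valued case is immediate. In the gradient case, take $\beta(t)=a\|t\|^2/2+\eta\|t\|^4$ with $\eta>0$. Since $N(2,\epsilon/2)$ is finite, $|\Psi|e^{-\rho-\beta}$ tends to zero at infinity and has a maximum point.

If $a\|t\|\le2$ at that point, the maximum is at most $N(2,\epsilon)e^{4/a^2}$. Otherwise $\|\nabla\beta\|\ge2$, and (9) bounds the square of the maximum by $\sup|F\cdot F|/W^2$. Neither bound depends on $\eta$. Let $\eta\to0$. $\square$

**Lemma 3:** Let $a\le1/2$ be admissible. Put $N=N(a,\epsilon)$, $r=a\|t\|$, and

$$A=(1-a)^{-n}Ee^{2\epsilon\|z\|},\qquad\kappa=3(\epsilon+\sqrt a)+a\sqrt{2n}.$$

Let $B(r)=1$ in the real-valued case and $B(r)=r+\kappa$ in the gradient case. Then

$$|P(g\cdot g)(w)|\le A\,B(r)^2\,e^{-r^2/(1+a)}\,N^2W(w)^2. \tag{10}$$

*Proof:* In the real-valued case $|F|\le NW$. In the gradient case, fix $w$ and let $G(v)=\Psi(w+v)e^{ia\,t\cdot v}$. Then

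$$|G(v)|\le NW(w)\,e^{\epsilon\|v\|+a\|v\|^2/2}.$$

The exponent is at most 1 when $\|v\|\le1/(\epsilon+\sqrt a)$. Since $\nabla G(0)=F(w)+iat\Psi(w)$, Cauchy's estimate gives

$$\|F(w)\|\le\big(a\|t\|+3(\epsilon+\sqrt a)\big)NW(w).$$

In both cases, because $a<1$, the formula

$$\tilde g(w)=EF(w+iz) \tag{11}$$

defines an entire function. For real $x$ we have $P\tilde g(x)=EF(x+z'+iz)$. The law of $z'+iz$ is invariant under multiplication by complex numbers of modulus one, so this equals $F(x)$ by the mean value property. Therefore $g=\tilde g$ almost everywhere, and we write $g$ for $\tilde g$.

Completing the square shows that, for $\varphi\ge0$,

$$E\Big(\varphi(t+z)e^{a\|t+z\|^2/2}\Big)=(1-a)^{-n/2}\,e^{\frac{a\|t\|^2}{2(1-a)}}\;E\varphi\Big(\frac t{1-a}+\frac z{\sqrt{1-a}}\Big).$$

Applying this to (11), and using $E\|z\|\le\sqrt n$, we get

$$\|g(x+it)\|\le(1-a)^{-n/2}\,B\Big(\frac{a\|t\|}{1-a}\Big)\,N\,e^{\rho(x)+\frac{a\|t\|^2}{2(1-a)}}. \tag{12}$$

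This bound allows us to move the integral defining $P(g\cdot g)$ to $\mathbb R^n+i\tau$, for any real vector $\tau$. Hence

$$|P(g\cdot g)(x+it)|\le e^{\|t-\tau\|^2/2}\,E\|g(x+z+i\tau)\|^2.$$

Take $\tau=t(1-a)/(1+a)$. Use (12) and $\rho(x+z)\le\rho(x)+\epsilon\|z\|$. The argument of $B$ is $r/(1+a)\le r$. The quadratic terms in the exponent add up to

$$\frac{\|t-\tau\|^2}2+\frac{a\|\tau\|^2}{1-a}=\frac{a\|t\|^2}{1+a}=a\|t\|^2-\frac{r^2}{1+a}.$$

This proves (10). $\square$

*Proof of Theorem 3:* First we show that every $a>0$ is admissible. By (5), (6) and Lemma 2, $1/2$ is admissible. If $a\le1/2$ is admissible, then (6), (10) and Lemma 2 show that every number greater than $a/(1+a)$ is admissible. The infimum $a_*$ of the admissible numbers therefore satisfies $a_*\le a_*/(1+a_*)$. So $a_*=0$.

Since $N(a/2,\epsilon/2)$ is finite, $|\Psi|/W$ attains its supremum. We next locate its maximum points. Fix $0<\gamma<1$, let $a\le1/2$, and suppose that $r\ge\gamma$ at a maximum point $w$. Divide (6) by $|\Psi(w)|^2=N^2W(w)^2$ and use (10). In the gradient case, also use (9) with $\beta=a\|t\|^2/2$, and divide by $r^2$. In either case,

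$$1-\frac{\epsilon^2}{\gamma^2}\le A\Big(1+\frac\kappa\gamma\Big)^2e^{-\gamma^2/2}+\frac{|q(w)|}{\gamma^2N^2W(w)^2}. \tag{13}$$

Choose $\epsilon\le\gamma$ so small that

$$1-\epsilon^2/\gamma^2>\big(Ee^{2\epsilon\|z\|}\big)(1+3\epsilon/\gamma)^2e^{-\gamma^2/2}.$$

As $a\to0$, the last term of (13) tends to zero uniformly over points with $r\ge\gamma$. This is because $N\ge N(1/2,\epsilon)>0$, $W^2\ge e^{2\rho(x)+\gamma\|t\|}$ and $\|t\|\ge\gamma/a$. So (13) is false for all $a$ up to some $a_0>0$. For these $a$, every maximum point has $a\|t\|<\gamma$.

At such a point $|\Psi|/W\le N(2a,\epsilon)e^{a\|t\|^2/2}$. Therefore

$$\log N(a,\epsilon)\le\log N(2a,\epsilon)+\frac{\gamma^2}{2a}\qquad(a\le a_0).$$

Repeated doubling gives $\log N(a,\epsilon)\le\log N(a_0,\epsilon)+\gamma^2/a$. For an arbitrary point $x+it$, choose $a=\min(a_0,\gamma/\|t\|)$. Then

$$\log|\Psi(x+it)|\le C_\gamma+\gamma\|x\|+\tfrac32\gamma\|t\|.$$

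Since $\gamma$ is arbitrary, $\Psi$ has exponential type zero.

By the Phragmén–Lindelöf principle, an entire function of one variable that has exponential type zero and is $O(|x|^k)$ on the real axis is a polynomial of degree at most $k$ (Boas, 1954, Chapter 6). Now $\Psi$ is $O(\|x\|^k)$ on $\mathbb R^n$ for some $k$. Apply this result to $\lambda\mapsto\Psi(\lambda v)$ for each real $v$. All homogeneous parts of $\Psi$ of degree above $k$ vanish, so $F$ is a polynomial map.

By (11), $g$ is a polynomial map of the same degree $p$ as $F$. If $p\ge1$, then $\sum_j\|\partial_jF\|^2$ has degree $2p-2$, and (7) gives $2p-2\le\deg q$. $\square$

## 4 Linear Regression

Let $J:\mathbb R^n\to[0,\infty]$ be finite somewhere. We call $m$ a *penalized least squares learner* if, for every $y$, $m(y)$ minimizes

$$\|y-u\|^2+J(u)$$

over $u$. Ties may be broken by any Borel rule. Infinite values of $J$ describe the model class. The definition covers ridge regression, the lasso, best subset selection, low-rank approximation, and neural networks with weight decay fitted to a global minimum.

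**Theorem 4:** For a penalized least squares learner, the following are equivalent:

1. Turney's identity holds on a set of targets of positive measure.
2. Turney's identity holds for every target.
3. $J$ is constant on an affine subspace $M$ and infinite elsewhere, so that $m$ is linear regression onto $M$.

*Proof:* Statement 3 implies 2 by (4), and 2 implies 1. Assume 1. Let $\ell(y)\ge0$ be the minimum value of the criterion, and put

$$\phi(y)=\tfrac12\big(\|y\|^2-\ell(y)\big)=\max_u\Big(y\cdot u-\tfrac12\|u\|^2-\tfrac12J(u)\Big).$$

Then $\phi$ is finite and convex, and $m(y)$ is a subgradient of $\phi$ at $y$. Thus $m$ and $2m(y)-y$ are gradients. By Theorems 1 and 3, $m(y)=Sy+b$ almost everywhere. It follows that $\phi$ is quadratic, that $m(y)=Sy+b$ everywhere, and that $S$ is symmetric and positive semidefinite.

Up to a constant, $\ell(y)=y\cdot(I-S)y-2b\cdot y$. Since $\ell\ge0$, the eigenvalues of $S$ lie in $[0,1]$. By (4), $\operatorname{tr}(S-S^2)=0$, so $S$ is an orthogonal projection. Using $\ell\ge0$ again gives $Sb=0$. Hence $m$ is the projection onto $M=b+\operatorname{range}S$, and $\ell(y)=\operatorname{dist}(y,M)^2+c$ for some constant $c$.

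If $u\in M$, then $m(u)=u$, so $J(u)=c$. If $u\notin M$, put $v=u-m(u)$ and $y=u+\lambda v$. Then

$$J(u)\ge\ell(y)-\|y-u\|^2=c+(1+2\lambda)\|v\|^2.$$

Letting $\lambda\to\infty$ gives $J(u)=\infty$. $\square$

Turney's formulas for instability are useful because they do not involve the unknown target. Applying Theorem 3 to $m$ itself shows that a penalized least squares learner has such a formula only if it is affine. There is a Bayesian counterpart.

**Theorem 5:** Let $m$ be the posterior mean of $f$ under a prior probability $\pi$. The instability is constant on a set of targets of positive measure if and only if $\pi$ is normal, possibly degenerate.

*Proof:* Take $\sigma=1$. Then $m=\nabla\log Z$, where $Z(y)=\int e^{y\cdot u-\|u\|^2/2}d\pi(u)$. If the instability is constant on such a set, Theorem 3 shows that $\log Z$ is quadratic. So $e^{-\|u\|^2/2}d\pi(u)$ is a multiple of a normal law. Thus $\pi$ is a probability on an affine subspace with a quadratic log-density, and it is normal. Conversely, a normal prior has an affine posterior mean. $\square$

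## 5 Instance-Based Learning

Nearest neighbor learners need not be gradients. However, the straight average of $k$ neighbors, like linear regression, satisfies the identity at each input separately. This stronger property can be characterized among all learners.

**Theorem 6:** For any learner and any $j$, we have $D_j=0$ on a set of targets of positive measure if and only if

$$m_j(y)=c\cdot y+b\quad\text{with}\quad c_j=\|c\|^2.$$

Moreover, a real-valued prediction $p(y)$, at an old or a new input, has constant instability $2V_p$ on a set of positive measure if and only if it is affine.

*Proof:* Apply Theorem 3 to $2m_j(y)-y_j$ and to $p$. Then use (2) and (4). $\square$

Suppose a prediction averages over a neighborhood that is chosen by looking at the responses. If two different neighborhoods are each used with positive probability, the prediction is not affine. Any formula for its instability that omits the target is then wrong for almost every target.

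Turney conjectured that his similarity-weighted learner $m_2$ meets the assumptions of his Theorem 12, and therefore satisfies the identity. Equation (4) is enough to decide this. The weights $S_{jk}$ are nonnegative and each row sums to one, so

$$D_j=2\sigma^2\sum_kS_{jk}(S_{jj}-S_{jk}).$$

For distinct inputs, his condition on similarity gives $S_{jj}>S_{jk}$ when $k\ne j$. Thus the conjecture fails as soon as some input gives positive weight to another.

## 6 Examples

**Example 1.** Theorem 3 is false for general vector-valued maps. For $n\ge2$, let

$$g(y)=R(\cos y_1,\sin y_1,0,\dots,0),\qquad R^2=\frac{n\sigma^2}{1-e^{-\sigma^2}}.$$

Then $V_g=n\sigma^2$ for every target. So the nonlinear learner $m(y)=(y+g(y))/2$ satisfies the identity.

**Example 2.** Theorem 4 is false for general noise. Let the noise be uniform on $[-L/2,L/2]^n$. Let $J(u)=\|u\|^2$ on the lattice $(L/2)\mathbb Z^n$, and $J=\infty$ elsewhere. Then $m_j(y)=(L/2)\operatorname{round}(y_j/L)$. For every target, $2m_j(y)-y_j$ is uniform on $[-L/2,L/2]$. By Theorem 1, $D=0$.

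**Example 3.** Return to normal noise, with $n=1$ and $\sigma=1$. For $0<L\le1$, put $\alpha=1/(1+L^2/12)$. Let $J(u)=L^2u^2/12$ on $\alpha L\mathbb Z$, and $J=\infty$ elsewhere. The learner is a staircase:

$$m(y)=\alpha\,(y-s(y)),\qquad s(y)=y-L\operatorname{round}(y/L).$$

By (3) and the choice of $\alpha$,

$$\tfrac12D=\alpha(2\alpha-1)\operatorname{cov}(s,y)-\alpha^2\big(\operatorname{var}s-L^2/12\big).$$

We have the Fourier series

$$s=\frac L\pi\sum_{k\ge1}\frac{(-1)^{k+1}}k\sin\frac{2\pi ky}L,\qquad s^2=\frac{L^2}{12}+\frac{L^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos\frac{2\pi ky}L.$$

Taking expectations multiplies the $k$-th terms by $e^{-2\pi^2k^2/L^2}$. Let $\vartheta$ be the sum of these factors. Then $|Es|\le\vartheta/\pi$ and $|Es^2-L^2/12|\le\vartheta/\pi^2$. Also $|\operatorname{cov}(s,y)|=|\frac d{df}Es|\le2\vartheta$. Therefore

$$|D(f)|\le5e^{-2\pi^2/L^2}\quad\text{for every }f. \tag{14}$$

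With $L=1$, the steps are almost one standard deviation high, and yet $|D|<2\times10^{-8}$.

## 7 Approximate Equality

When $n=1$, every penalized least squares learner is nondecreasing, and the affine solutions of the identity have slope 0 or 1. The next theorem shows how close to these a learner with a small defect must be.

**Theorem 7:** There is an absolute constant $C$ with the following property. Let $n=1$ and $\sigma=1$. Suppose $m$ is nondecreasing and $|D(f)|\le\delta$ for every $f$, where $0<\delta\le1/2$. Then, for $S=0$ or for $S=1$,

$$\omega:=\sup_{|u-v|\le1}|m(u)-m(v)-S(u-v)|\le\frac C{\sqrt{\log(1/\delta)}}. \tag{15}$$

The order of this bound cannot be improved, even for penalized least squares learners.

*Proof:* In Example 3, $\omega\ge\alpha L$ for either slope. With (14), this proves the last assertion. For the upper bound, let $K=\sqrt{\log(1/\delta)}$. The letter $C$ denotes varying absolute constants.

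*Step 1: $\omega$ is small when $\delta$ is small.* Theorem 1 gives $V_g\le2$, and so $V_m\le2$. By monotonicity,

$$V_m(f)\ge\Pr(z>1)^2\,(m(f+1)-m(f-1))^2.$$

Hence $|m(u)-m(v)|\le C(1+|u-v|)$, and it suffices to prove (15) for small $\delta$.

Take any such learners $m_k$ with $\delta_k\to0$, and any points $x_k$. By Helly's theorem, a subsequence of $m_k(x_k+\cdot)-m_k(x_k)$ converges pointwise. By (3) and dominated convergence, the limit has zero defect. By Theorem 6 and monotonicity, it is linear with slope 0 or 1, and the convergence is locally uniform.

So, for small $\delta$, $m$ is uniformly close to a line of slope 0 or 1 on every interval $[x-1,x+1]$. Intervals with a unit overlap must have the same slope. Call it $S$. We may now assume that $\omega$ is as small, and $K$ as large, as we wish. We may also assume $\omega\ge1/K$, since otherwise (15) holds.

*Step 2: a differential inequality.* Put $h(u)=m(u)-Su$ and $H=Ph$. For real $x$, put $U=H-H(x)$. By (3) and $S=S^2$,

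$$\tfrac12D=(1-2S)H'+U^2-P\big((h-H(x))^2\big). \tag{16}$$

This extends $D$ to an entire function. We have $|h(u)-H(x)|\le3\omega(1+|u-x|)$. At $x+it$, the integral defining $P$ therefore gives

$$|U|\le C\omega e^{t^2/2},\qquad|H'|\le C\omega(1+|t|)e^{t^2/2}. \tag{17}$$

It also bounds the last term of (16) by $C\omega^2e^{t^2/2}$. Thus $|D(x+it)|\le Ce^{t^2}$.

Apply the three-lines theorem to the two strips $0\le\pm t\le K$. For $|t|\le K/4$,

$$|D(x+it)|\le Ce^{-K^2+2K|t|}\le Ce^{-K^2/2}\le C\omega^2.$$

Consequently, at $x+it$,

$$|(1-2S)H'+U^2|\le C\omega^2e^{t^2/2}\qquad(|t|\le K/4). \tag{18}$$

*Step 3: two bounds on $H'$.* Define $T>0$ by $e^{T^2/2}=\omega^{-3/2}$. Start at $t=0$, where $U=0$, and move vertically within $|t|\le\min(T,K/4)$. As long as $|U|\le\omega e^{t^2/4}$, (18) gives

$$|H'(x+it)|\le C\omega^2e^{t^2/2}. \tag{19}$$

Integrating gives $|U|\le C\omega^2e^{t^2/2}\le C\omega^{1/4}\cdot\omega e^{t^2/4}$. For small $\omega$ this is strictly stronger than the assumed bound. By continuity, (19) holds throughout that range.

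For larger $t$, (17) and (18) give $|U|\le C\omega^{1/2}(1+|t|)^{1/2}e^{t^2/4}$. Also $|H(x')-H(x)|\le\omega$ when $|x'-x|\le1$. Cauchy's estimate on a disc of radius $1/(1+|t|)$ gives

$$|H'(x+it)|\le C\omega^{1/2}(1+|t|)^{3/2}e^{t^2/4}\qquad(|t|\le K/4-1). \tag{20}$$

Sum over integers $j$, using (19) when $|j|\le T$ and (20) otherwise:

$$\sum_{|j|\le K/4-1}e^{-j^2/2}\sup_x|H'(x+ij)|\le C(1+T)\omega^2+C\omega^{1/2}e^{-T^2/5}\le C\omega^{11/10}. \tag{21}$$

*Step 4: back to $h$.* Choose a smooth $\chi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\xi-j)=1$. As a tempered distribution, $H'(\cdot-ij)$ has Fourier transform $e^{j\xi-\xi^2/2}\,\widehat{h'}$. Hence

$$\chi(\xi-j)\,\widehat{h'}=e^{-j^2/2}\,\Big[\chi(\xi-j)e^{(\xi-j)^2/2}\Big]\,\widehat{H'(\cdot-ij)}. \tag{22}$$

The bracket is the Fourier transform of a function whose $L^1$ norm does not depend on $j$.

Fix a nonnegative Schwartz function $k$ of integral one, positive on $[-1,1]$, with $\hat k$ supported in $[-1/8,1/8]$. Put $k_K(x)=Kk(Kx)$. For large $K$, the functions $\chi(\xi-j)$ with $|j|\le K/4-1$ sum to one near the support of $\hat k_K$. By (21) and (22),

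$$\|k_K*h'\|_\infty\le C\omega^{11/10}.$$

Now $m'=S+h'$ is a nonnegative measure, and $k_K*m'\le C$. So $m'$ gives mass at most $C/K$ to every interval of length $2/K$. It follows that $|h(u)-h(v)|\le C(1/K+|u-v|)$, and hence $|h-k_K*h|\le C/K$ everywhere. Therefore

$$\omega\le C\omega^{11/10}+C/K.$$

Since $\omega$ is small, the first term on the right is at most $\omega/2$. This proves (15). $\square$

The theorem applies for every $n$ to a learner that uses the same nondecreasing rule on each response, such as a thresholding rule. Its defect at the target $(x,\dots,x)$ is $n$ times the defect of the rule at $x$.

## 8 Related Work

The covariance term in (3) is the familiar optimism of the training error (Efron, 2004). In that language, Turney's identity says that two definitions of degrees of freedom agree, one based on covariance and one on variance. For linear smoothers these are $\operatorname{tr}S$ and $\operatorname{tr}SS^{\mathrm T}$, which are compared by Buja *et al.* (1989) and Curth *et al.* (2023). Theorem 1 and equation (4) only rearrange these standard formulas. The proof of Theorem 2 is the usual Hermite argument for maximal correlation (Gebelein, 1941).

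For a closed convex penalty, Theorem 4 follows easily from Moreau (1965). The map $2m(y)-y$ is then 1-Lipschitz, so $D\ge0$, with equality only for an isometry. That argument is unavailable without convexity, as Example 2 shows. Hansen and Sokol (2014) and Janson *et al.* (2015) study the covariance degrees of freedom of nonconvex least squares. We know of no earlier result that determines, for nonconvex learners, when the two definitions agree.

Maps that preserve normality are known to be affine under various hypotheses (Basu and Khatri, 1969; Ghosh, 1969; Parthasarathy, 2011). Those results constrain the whole distribution of $g(y)$, while Theorem 3 constrains one number for each target. Alghamdi and Calmon (2021) show that a polynomial posterior mean forces a normal prior in one dimension. Theorem 5 makes an assumption only about the sampling variance of the posterior mean. This differs from the posterior variance, whose constancy gives an affine posterior mean at once.

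The bound (5) and the inversion formula (11) are classical. Hall (2004) surveys them, and notes how the growth rates of heat transforms add under multiplication. Section 3 runs that observation backwards and iterates it. The comparison of an entire function with an exponential near a maximum point is the idea of Wiman–Valiron theory (Hayman, 1974). Examples 2 and 3 use the classical Fourier analysis of rounding error (Widrow and Kollár, 2008).

## 9 Future Work

Theorem 7 does not cover penalties that couple the coordinates, and we do not know the correct rate for them. We also do not know which noise distributions, besides the normal, make Theorem 4 true. A third problem is to describe all the learners, like that of Example 1, that satisfy the identity at one noise level without being gradients.

## 10 Conclusion

Under normal noise, Turney's identity characterizes linear regression among all penalized least squares learners. If it is required at each input separately, it forces any learner to be affine. An instability formula for a single prediction can omit the target only when that prediction is affine. Approximate agreement is much weaker evidence: for a monotone rule in one dimension, a defect of $\delta$ permits a departure from linearity of order $1/\sqrt{\log(1/\delta)}$, and no more.
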